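# Lower Bounds for Maximum Likelihood Aggregation of Incomplete and Noisy Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the selective Mallows model of Fotakis, Kalavasis and Stavropoulos (2021), one observes $r$ noisy rankings of prescribed subsets of $n$ alternatives, with spread parameter $\beta$, where every pair lies in at least a $p$ fraction of the subsets. We show that the choice of subsets alone can make maximum likelihood estimation intractable or inaccurate, although all outcomes are random and share one central ranking. Let $K=1/(\beta^2pr)$. For any graph, we construct a selection sequence whose maximum likelihood ranking reveals a nearly maximum cut, whatever the central ranking is. Computing this ranking is therefore NP-hard under randomized reductions and, under Gap-ETH, takes time $2^{\Omega(K)}$. We also construct a sequence on which it misplaces the best alternative by $\Omega(K^2)$ positions, while a simple estimator errs by only $\tilde O(K)$. Both bounds are nearly tight: on every $p$-frequent sequence, the maximum likelihood ranking has error $\tilde O(K^2)$ and can be found in time $2^{O(K\log^3K)}\mathrm{poly}(n,r)$.

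## 1 Introduction

Finding the ranking that disagrees least with a collection of preferences is NP-hard (Bartholdi et al., 1989). The standard way around this is to assume that the preferences are noisy copies of one true ranking. The optimum is then a maximum likelihood estimate, and Braverman and Mossel (2008, 2009) proved that at any fixed noise level it is close to the truth and computable in polynomial time. Their results cover complete rankings and round robins of pairwise comparisons.

Real data are less regular, since some alternatives meet far more often than others. Fotakis et al. (2021) extended both conclusions to rankings of arbitrary subsets, provided that every pair is covered often enough. Their running time grows exponentially as the signal weakens or the coverage thins, and their error bound deteriorates too. Their lower bounds concern sample complexity, and leave open whether these losses are necessary.

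One might expect irregular coverage to be harmless, because whoever picks the subsets has no control over the answers, and each extra answer is evidence for the truth. We show that picking the subsets is enough to plant an arbitrary optimization problem in the likelihood function, or to move its maximizer far from the truth.

### 1.1 The Selective Mallows Model

Fix a central ranking $\pi_0\in\mathfrak S_n$, a spread parameter $\beta>0$ and a *selection sequence* $\mathcal S=(S_1,\dots,S_r)$ of subsets of $[n]$. A profile $\Pi\sim\mathcal M^{\mathcal S}_{\pi_0,\beta}$ consists of independent rankings $\pi_\ell$ of $S_\ell$, drawn with probability proportional to $e^{-\beta d_{KT}(\pi_0,\pi_\ell)}$. Here $d_{KT}$ counts the pairs of $S_\ell$ that the two rankings order differently. A set of size two gives a comparison that is correct with probability $(1+\tanh(\beta/2))/2$.

The sequence is *$p$-frequent* if each pair lies in at least $pr\ge1$ of its sets. Our results are governed by

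$$K=\frac1{\beta^2pr}.$$

For weak pairwise comparisons, $K$ is roughly how far one alternative can be moved before $pr$ comparisons per pair reveal the move.

Fotakis et al. (2021, Theorem 4.1) find a maximum likelihood ranking, with probability $1-1/n$, in time

$$O\!\left(n^2+n^{1+O(1/(r\beta p^4))}\,2^{O(1/(\beta p^3))}\log^2n\right).$$

Their proof bounds its displacement from $\pi_0$ by $O\big(\frac1{\beta p^3}+\frac{\log n}{\beta p^4r}\big)$. We ask how far these two guarantees can be improved.

### 1.2 Contribution

Our main result turns any graph into a sequence of pairs whose maximum likelihood ranking encodes a nearly maximum cut (Theorem 2.1). The same sequence works for every central ranking. Consequently, unless $\mathsf{NP}=\mathsf{RP}$, the running time above cannot be made polynomial in $n$, $r$, $1/p$ and $1/\beta$. Under Gap-ETH, it cannot be made $2^{o(K)}\mathrm{poly}(n,r)$, even for an algorithm that is told $\pi_0$. Under ETH, the same holds up to logarithmic factors in the exponent (Theorem 2.2). These are lower bounds for random data that rest only on worst-case assumptions.

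Our second result is unconditional. On a suitable sequence, maximum likelihood misplaces the best alternative by $\Omega(\min\{n,K^2\})$ positions (Theorem 3.1). On the same data, an estimator that discards most comparisons has error $\tilde O(K)$ (Proposition 3.1).

Finally, we prove matching upper bounds for all $p$-frequent sequences, with sets of any sizes (Theorem 4.1). Thus, as functions of $K$, the worst-case running time is $2^{\tilde\Theta(K)}\mathrm{poly}(n,r)$ under ETH, and the worst-case error is $\tilde\Theta(\min\{n,K^2\})$.

Our constructions have small $p$. They do not give hardness for constant $p$, for a plain round robin, or for the easier task of finding a ranking at least as likely as $\pi_0$. The main text contains proof sketches, and the appendices contain the complete proofs.

**Notation.** We write $i\succ_\sigma j$ if $\sigma(i)<\sigma(j)$. The *displacement* of $\sigma$ is $\max_i|\sigma(i)-\pi_0(i)|$. The *margin* $M_{ij}$ is the number of samples ranking $i$ before $j$ minus the number ranking $j$ before $i$. The *score* of $\sigma$ is

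$$s(\sigma)=\sum_{i\succ_\sigma j}M_{ij},$$

and its likelihood is proportional to $e^{\beta s(\sigma)/2}$. An *$m$-fold round robin* lists every pair $m$ times. A sequence that contains one is $p$-frequent with $pr=m$. Logarithms are natural unless marked otherwise.

### 1.3 Related Work

For a single round robin, the algorithm of Braverman and Mossel (2008) takes time $n^{O(\beta^{-4})}$. Rubinstein and Vardi (2017) obtain polynomial time for $\beta=\Omega((\log\log n/\log n)^{1/6})$. Kunisky et al. (2024) approximate the optimal score within a factor $1-o(1)$ when $\beta=\omega(n^{-1/2})$. For arbitrary comparison graphs with randomly flipped edges, Makarychev et al. (2013) find a ranking with $(1+\delta)\mathrm{OPT}+n\,\mathrm{polylog}\,n$ disagreements. Yang et al. (2024) study an adversary who adds comparisons in the Bradley–Terry–Luce model.

The closest hardness results are those of Xia and Zheng (2021, 2022) on the smoothed complexity of Kemeny ranking. Their adversary gives each voter a separate central ranking, and thereby writes a hard instance into the expected margins. That is impossible here, since every expected margin agrees with $\pi_0$. Our instance is carried by the fluctuations. The mechanism resembles the phenomenon of Neyman and Scott (1948), in which maximizing over many nuisance parameters biases the estimate of the remaining ones.

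Several tools come from earlier work. Encoding a cut by position relative to a pivot follows Chor and Sudan (1998). Lemma A.1 adapts an argument of de la Vega (1983). Proposition 3.1 combines the multistage sorting of Mao et al. (2018) with a simulation property of randomized response (Kairouz et al., 2015). Section 4 uses the insertion scheme and the uncrossing move of Braverman and Mossel (2009), with dynamic programming over a small family of prefixes as in Fomin and Pilipczuk (2013).

## 2 Computing the Maximum Likelihood Ranking

Let $G$ be a loopless multigraph with $h\ge1$ edges and no isolated vertices. Let $m\ge0$ and $g\ge1$ be integers, and let $\Lambda$ be the absolute constant of Lemma A.2.

> **Construction 1: the sequence $\mathcal S(G,m,g)$.**
>
> 1. The alternatives are the vertices of $G$, a *pivot* $z$, and $g$ *helpers* for each edge. Their number $n$ satisfies $gh\le n\le4gh$.
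> 2. Start with an $m$-fold round robin, and set $t=g(mn+1)$.
> 3. For each helper $w$ of each edge $uv$, append $t$ copies of $\{w,u\}$, $t$ copies of $\{w,v\}$ and $\Lambda^2t$ copies of $\{w,z\}$.

Let $\mathrm{cut}(\sigma)$ be the number of edges whose endpoints $\sigma$ places on opposite sides of $z$.

**Theorem 2.1.** *For every $\delta\in(0,1)$ there is an integer $g$ such that the following holds for all $G$ and $m$, with $\mathcal S=\mathcal S(G,m,g)$. Let $\pi_0$ be arbitrary and let $0<\beta\le1/(g\sqrt{mn+1})$. With probability at least $1-\delta$, every ranking $\sigma$ with $s(\sigma)\ge\max s-n\sqrt{mn+1}$ satisfies*

$$\mathrm{cut}(\sigma)\ge\mathrm{maxcut}(G)-\delta h.$$

*Proof sketch.* The three margins of a helper are almost pure noise. The margin against $z$ is usually the largest, and sends the helper to a random side of $z$. If $u$ and $v$ lie on opposite sides, the helper meets exactly one of them and can follow that margin. Otherwise it meets none or both, and it cannot always follow two margins at once. So a cut edge earns more on average. Taking $g$ helpers makes this advantage reliable, and the round robin is too weak to offset it. ∎

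The full proof is in Appendix A.

We use the randomized versions of two standard hypotheses.

- **ETH** (Impagliazzo et al., 2001). For some $c>0$, no bounded-error algorithm decides satisfiability of 3-CNF formulas with $N$ clauses in time $O(2^{cN})$.
- **Gap-ETH** (Dinur, 2016; Manurangsi and Raghavendra, 2017). For some $c,\rho>0$, no such algorithm even distinguishes satisfiable formulas from those in which every assignment violates at least $\rho N$ clauses.

**Theorem 2.2.** *Fix an integer $m\ge1$. Suppose that an algorithm receives $\Pi$, $\beta$ and a uniformly random central ranking $\pi_0$, and runs in time $f(K)(nr)^{O(1)}$. Suppose that it outputs a maximum likelihood ranking with probability at least $1/2$ on every $p$-frequent sequence of pairs with $pr=m$. Then:*

1. *$f$ is not polynomially bounded, unless $\mathsf{NP}=\mathsf{RP}$.*
2. *Under ETH, $f(K)$ is not $2^{O(K/\log^aK)}$, where $a$ is an absolute constant.*
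3. *Under Gap-ETH, $f(K)$ is not $2^{o(K)}$.*

*These conclusions hold already on instances with $K=\Theta(n)$ and $p=\Theta(1/n^2)$. They also hold if the output need only attain an $e^{-cn}$ fraction of the maximum likelihood, for a small constant $c>0$.*

The proof is in Appendix B. On these instances, $r$ is within a constant factor of the length of the round robin. Both $1/\beta^2$ and $1/\sqrt p$ are $\Theta(n)$, so Gap-ETH also excludes time $2^{o(1/\beta^2+1/\sqrt p)}(nr)^{O(1)}$.

The difficulty persists when $n$ is far larger than $K$, where $\pi_0$ is easy to estimate accurately.

**Corollary 2.1.** *Under Gap-ETH, for every $b$ there is $C$ with the following property. No algorithm running in time $O((nr)^b)$ finds a maximum likelihood ranking with probability at least $1/2$ for all central rankings and all $p$-frequent sequences of pairs with $K\le C\log n$.*

## 3 Approximating the Central Ranking by Maximum Likelihood

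We now allow unlimited computation and ask how accurate the maximizer is. In the next theorem the selection sequence depends on $\pi_0$, which the guarantees of Fotakis et al. (2021) permit.

**Theorem 3.1.** *For every $\delta\in(0,1)$ there is an integer $g$ such that the following holds. Let $m\ge1$ and $K=1/(\beta^2m)$. Let $k$ be an integer with $g\le k\le K/g^2$, and let $n\ge k^2+k+1$. For every $\pi_0$ there is a sequence of pairs containing an $m$-fold round robin on which, with probability at least $1-\delta$, every maximum likelihood ranking puts the best alternative behind at least $k^2$ others.*

*Proof sketch.* We compare the best alternative many times with a block of $k$ alternatives lying $k^2$ places below it. The order inside the block is poorly determined. A ranking can therefore sort the block to fit the noise in these comparisons, provided that it moves the best alternative into the block. The gain exceeds the cost of the move. ∎

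The full proof is in Appendix C. The next statement, proved in Appendix D, shows that the data support a much better estimate.

**Proposition 3.1.** *Let $\mathcal S$ be a sequence of pairs containing an $m$-fold round robin, with $K=1/(\beta^2m)\ge1$. Given $\beta$, a polynomial-time estimator achieves displacement $O(K\log^3(n/\epsilon))$ with probability at least $1-\epsilon$, for every $\pi_0$.*

For example, take $n=k^2+k+1$ and $K=g^2k$. Every alternative can be located to within $\tilde O(\sqrt n)$ positions, yet maximum likelihood ranks the best one among the last $\sqrt n+1$.

## 4 Tightness of the Lower Bounds

In this section $\mathcal S$ is any $p$-frequent sequence, with sets of any sizes, and $K$ stands for $\max\{2,1/(\beta^2pr)\}$.

**Theorem 4.1.** *Let $\epsilon\in(0,1)$. With probability at least $1-\epsilon$:*

1. *Every maximum likelihood ranking has displacement $O(K^2\log^4(n/\epsilon))$.*
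2. *An algorithm that is given $\Pi$, $K$ and $\epsilon$ finds a maximum likelihood ranking in time $O(rn^2)+2^{O(K\log^3K)}(n/\epsilon)^{O(1)}$.*

The comparisons inside one sample are dependent. The following lemma shows that they obey the same Chernoff bound as independent ones.

**Lemma 4.1.** *Let $F$ be a fixed set of pairs $(i,j)$ with $i\succ_{\pi_0}j$, and let $M(F)=\sum_{(i,j)\in F}M_{ij}$. Then*

$$\Pr[M(F)\le0]\le\cosh(\beta/2)^{-pr|F|}\le e^{-|F|/(9K)}.$$

*Proof.* Put $q=e^{-\beta}$, $a=(1+q)/2$ and $b=a/q$. In one sample, give weight $a$ to each pair of $F$ that appears in the correct order, and weight $b$ to each that appears reversed. We claim that the product of the weights has expectation at most $1$.

We use induction on the size of the sample. Number its alternatives $1,2,\dots$ in the true order, and restrict $F$ to them. Alternative $x$ comes first with probability proportional to $q^x$, and the rest then form a Mallows ranking. Let $o_x$ and $i_x$ count the pairs of $F$ of the forms $(x,\cdot)$ and $(\cdot,x)$. It suffices to show that

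$$\sum_xq^x(a^{o_x}b^{i_x}-1)\le0.\tag{1}$$

Since $a\le1\le b$, we have $a^{o_x}b^{i_x}-1\le(a^{o_x}-1)+(b^{i_x}-1)$. The partners of $x$ on either side lie at distinct distances from $x$, so

$$a^{o_x}-1\le-(1-a)\sum_{y:(x,y)\in F}a^{y-x-1},\qquad b^{i_x}-1\le(b-1)\sum_{y:(y,x)\in F}b^{x-y-1}.$$

After substitution in (1), a pair $(x,x+d)\in F$ contributes

$$q^x\left[q(b-1)(qb)^{d-1}-(1-a)a^{d-1}\right].$$

This is zero, because $qb=a$ and $q(b-1)=1-a$. The claim follows.

Now $a=e^{-\beta/2}\cosh(\beta/2)$ and $b=e^{\beta/2}\cosh(\beta/2)$. The product over all samples is thus $e^{-\beta M(F)/2}\cosh(\beta/2)^W$, where $W\ge pr|F|$ counts the appearances of pairs of $F$. Markov's inequality gives the first bound. The second follows from $\log\cosh(\beta/2)\ge\min\{\beta^2,1\}/9$ and $pr\ge1$. ∎

*Proof sketch of Theorem 4.1.* By Lemma 4.1, each interval of an optimal ranking contains few inversions. Applying this at every scale shows that few alternatives cross any given position. Hence the prefixes of an optimal ranking come from a small family. A union bound over this family controls the displacement, and dynamic programming over it finds the optimum. ∎

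The full proof is in Appendix E. The algorithm takes polynomial time for $K=O(\log n/(\log\log n)^3)$, which matches Corollary 2.1 up to the $\log\log n$ factors.

# Appendices

## A Proof of Theorem 2.1

We first bound the influence of the round robin on all rankings at once.

**Lemma A.1.** *The score $s_0$ of an $m$-fold round robin on $n$ alternatives satisfies, for an absolute constant $C_0$,*

$$\mathbb E\max_\sigma|s_0(\sigma)|\le C_0n^{3/2}\sqrt m+\beta mn^2.$$

*Proof.* Each comparison has mean $\pm\tanh(\beta/2)$, so $|\mathbb Es_0(\sigma)|\le\beta mn^2$. Give alternative $i$ the level-$j$ label $\lfloor2^j(\sigma(i)-1)/n\rfloor$. Write $s_0(\sigma)-\mathbb Es_0(\sigma)=\sum_{j\ge1}Y_j(\sigma)$, where $Y_j$ collects the pairs whose labels first differ at level $j$.

The sum $Y_j(\sigma)$ depends on $\sigma$ only through its level-$j$ labels, for which there are at most $2^{jn}$ choices. Its pairs are less than $n2^{1-j}$ positions apart, so it involves at most $mn^22^{1-j}$ independent centered comparisons. The sub-Gaussian maximal inequality gives

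$$\mathbb E\max_\sigma|Y_j(\sigma)|\le\sqrt{2mn^22^{1-j}(jn+1)\log2}.$$

Summing over $j$ proves the lemma. ∎

Next consider one helper. Suppose that its three opponents are ranked $a_1\succ a_2\succ a_3$, and have margins $x_1,x_2,x_3$ over it in the comparisons of step 3. Placing the helper behind exactly $j$ of them scores $\sum_{i\le j}x_i-\sum_{i>j}x_i$. The best placement scores

$$\Phi(x_1,x_2,x_3)=\max\{|x_1+x_2+x_3|,\ x_1-x_3+|x_2|\}.$$

This function is positively homogeneous and $1$-Lipschitz in the $\ell_1$ norm. It satisfies $\Phi(x_3,x_2,x_1)=\Phi(-x_1,-x_2,-x_3)$.

**Lemma A.2.** *Let $Z_0,Z_1,Z_2$ be independent standard normal variables. There is an integer $\Lambda\ge1$ such that*

$$\mu_1:=\mathbb E\,\Phi(Z_1,\Lambda Z_0,Z_2)>\mu_0:=\mathbb E\,\Phi(\Lambda Z_0,Z_1,Z_2).$$

*Proof.* Subtract $\Lambda|Z_0|$ from both integrands. The differences are bounded in absolute value by $|Z_1|+|Z_2|$, so dominated convergence applies as $\Lambda\to\infty$.

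The first difference tends to $Z_1+|Z_2|$ if $Z_0>0$, and to $|Z_1|-Z_2$ if $Z_0<0$. Its mean tends to $\mathbb E|Z_1|$.

The second tends to $-Z_1-Z_2$ if $Z_0<0$, and to $\max\{Z_1+Z_2,|Z_1|-Z_2\}$ if $Z_0>0$. This maximum is at most $|Z_1|+|Z_2|$, with strict inequality when $Z_1<0<Z_2$. So the second limiting mean is strictly less than $\mathbb E|Z_1|$. ∎

Fix such a $\Lambda$ and let $\gamma=\mu_1-\mu_0$. Below, $o(\cdot)$ refers to $g\to\infty$ and is uniform in $G$, $m$, $\pi_0$ and admissible $\beta$. The assumptions give

$$t\ge g,\qquad\beta^2t\le1/g,\qquad mn\le t/g.$$

**The helpers.** Let $w$ be a helper of the edge $uv$, and let $\tau$ be an ordering of $\{u,v,z\}$. Let $Y_{w,\tau}$ be the corresponding value of $\Phi$, divided by $\sqrt t$. Set $\mu_\tau=\mu_1$ if $z$ is in the middle of $\tau$, and $\mu_\tau=\mu_0$ otherwise.

After division by $\sqrt t$, the margins of $z,u,v$ over $w$ are independent. Their variances are at most $\Lambda^2$, and their means are at most $\Lambda^2/\sqrt g$ in absolute value. By the central limit theorem, they converge in law to $(\Lambda Z_0,Z_1,Z_2)$ along any sequence of admissible parameters with $g\to\infty$. Since $\Phi$ is Lipschitz, $\mathbb EY_{w,\tau}^2=O(1)$, so the expectations converge too. Using the reversal symmetry of $\Phi$ when $z$ is last, we get $\mathbb EY_{w,\tau}=\mu_\tau+o(1)$.

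Different helpers use independent comparisons. Summing over the $g$ helpers of an edge $e$ therefore gives

$$\mathbb E\Big|\sum_{w\text{ of }e}Y_{w,\tau}-g\mu_\tau\Big|\le O(\sqrt g)+o(g)=o(g).$$

**The total error.** Let $s_0$ be the score of the round robin in step 2. Lemma A.1 gives $\mathbb E\max|s_0|\le(C_0+1)n\sqrt{t/g}$. Define

$$\mathcal E=\frac{\max_\sigma|s_0(\sigma)|}{\sqrt t}+\sum_{e,\tau}\Big|\sum_{w\text{ of }e}Y_{w,\tau}-g\mu_\tau\Big|.$$

The outer sum has $6h$ terms and $n\le4gh$, so $\mathbb E\mathcal E=o(gh)$. Choose $g$ so large that $\mathbb E\mathcal E\le\delta^2\gamma gh/4$ and $4/\sqrt g\le\delta\gamma/2$. By Markov's inequality, $\mathcal E\le\delta\gamma gh/4$ with probability at least $1-\delta$.

**Reading off the cut.** Every ranking satisfies

$$s(\sigma)/\sqrt t\le g\big(\mu_0h+\gamma\,\mathrm{cut}(\sigma)\big)+\mathcal E.$$

Conversely, place the two sides of a maximum cut on the two sides of $z$, and insert each helper at its best position. These choices do not interfere, because step 3 never compares two helpers. Hence

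$$\max s/\sqrt t\ge g\big(\mu_0h+\gamma\,\mathrm{maxcut}(G)\big)-\mathcal E.$$

Finally, $n\sqrt{mn+1}=n\sqrt{t/g}$. So any $\sigma$ as in the theorem satisfies

$$g\gamma\big(\mathrm{maxcut}(G)-\mathrm{cut}(\sigma)\big)\le2\mathcal E+n/\sqrt g\le\delta\gamma gh.\qquad∎$$

## B Proofs of Theorem 2.2 and Corollary 2.1

**From formulas to cuts.** We recall the standard reduction (see Papadimitriou and Yannakakis, 1991), since its linear size matters. Let $\varphi$ have $N$ clauses of three literals each, and let $\mathrm{unsat}(\varphi)$ be the least number of clauses violated by an assignment.

Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by not-all-equal constraints on $(\ell_1,\ell_2,y)$ and $(\bar y,\ell_3,0)$, where $y$ is a new variable. If the clause is true, some value of $y$ satisfies both constraints. If it is false, exactly one of them holds.

Create a vertex for each literal and one for the constant $0$. Add a triangle for each constraint, dropping loops. Join $x$ to $\bar x$ by $2d_x$ parallel edges, where $d_x$ counts the occurrences of the variable $x$ in the constraints. As $\sum_xd_x=5N$, the resulting multigraph $G$ has $10N\le h\le16N$ edges.

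A triangle contributes $2$ to a cut that splits it, and $0$ otherwise. If $x$ and $\bar x$ are on the same side, moving $\bar x$ gains $2d_x$ and loses at most $2d_x$. So some maximum cut corresponds to an assignment, and

$$\mathrm{maxcut}(G)=14N-2\,\mathrm{unsat}(\varphi).$$

**From cuts to rankings.** Suppose that $\mathrm{unsat}(\varphi)$ is either $0$ or at least $\rho N$. Take $g$ from Theorem 2.1 with $\delta=\rho/16$, and build $\mathcal S(G,m,g)$.

Let $j$ be the least integer with $2^{2-j}\le1/(g\sqrt{mn+1})$, and define $\beta$ by $\tanh(\beta/2)=2^{-j}$. Then $2^{1-j}\le\beta\le2^{2-j}$, so

$$\frac1{4g\sqrt{mn+1}}\le\beta\le\frac1{g\sqrt{mn+1}}.$$

Thus $K=\Theta(n)=\Theta(N)$ and $p=m/r=\Theta(1/n^2)$. Draw $\pi_0$, sample the profile using fair coins, and run the algorithm. Accept if its output $\sigma$ has $\mathrm{cut}(\sigma)\ge(14-\rho)N$.

If $\mathrm{unsat}(\varphi)\ge\rho N$, we never accept. If $\varphi$ is satisfiable, Theorem 2.1 shows that we accept with probability at least $1/2-\delta\ge7/16$. This remains true if the algorithm only attains an $e^{-n/(8g)}$ fraction of the maximum likelihood, because then

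$$\max s-s(\sigma)\le\frac{n}{4g\beta}\le n\sqrt{mn+1}.$$

A constant number of repetitions solves the gap problem in time $f(K)N^{O(1)}$, which proves part 3.

Dinur (2007) gives a polynomial-time reduction from 3SAT with $N_0$ clauses to this gap problem, with an absolute constant $\rho>0$ and $N=O(N_0\log^{a_0}N_0)$ for a constant $a_0$. Part 1 follows, and so does part 2 with $a=a_0+1$. ∎

For the corollary, and again in Appendix C, we need to force chosen pairs into their true order.

**Lemma B.1 (pinning).** *Let $\beta\le1$, let $\mathcal S$ be a sequence of $r_0\ge\binom n2$ pairs, and let $H$ be a set of pairs. Append $R=\lceil C_\delta r_0/\beta^2\rceil$ copies of each pair of $H$, where $C_\delta$ is sufficiently large. With probability at least $1-\delta$, every maximum likelihood ranking agrees with $\pi_0$ on $H$, and maximizes the original score among the rankings that do so.*

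*Proof.* Each appended batch has expected margin at least $R\beta/4$ in the true direction. For $C_\delta\ge8$, Hoeffding's inequality shows that this margin exceeds $r_0$, except with probability $e^{-R\beta^2/128}$. Take a union bound over the at most $r_0$ pairs of $H$. Reversing any of them then loses more than $2r_0$, while the original score always lies in $[-r_0,r_0]$. ∎

*Proof of Corollary 2.1.* Take the instance above with $m=1$. Add new alternatives, ranked by $\pi_0$ after the old ones, until there are $n'=\lceil e^{K/C}\rceil$ in total. For large $N$, this exceeds $n$. Compare each new pair once, and pin all pairs consisting of an old and a new alternative.

The new sequence has length polynomial in $n'$ and $N$, and $K\le C\log n'$. With probability at least $1-\delta$, every maximum likelihood ranking begins with an optimal ranking of the original instance. The reduction therefore accepts satisfiable formulas with probability at least $1/2-2\delta\ge3/8$. It takes time $e^{O((b+1)K/C)}N^{O(1)}$. Since $K=O(N)$, a large $C$ contradicts Gap-ETH. ∎

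## C Proof of Theorem 3.1

Relabel so that $\pi_0$ is the identity. Set

$$A=\{2,\dots,k^2+1\},\qquad B=\{k^2+2,\dots,k^2+k+1\},\qquad t=gmk.$$

Then $t\ge g$ and $\beta^2t\le1/g$. Start with an $m$-fold round robin, and raise the number of copies of $\{1,b\}$ to $t$ for each $b\in B$. Let $M$ and $s$ denote the margins and score of these comparisons.

Now pin every pair that avoids $1$ and is not contained in $B$, with failure probability $\delta/2$. Call a ranking *admissible* if it respects the pinned pairs. Apart from alternative $1$, such a ranking lists $A$ in order, then $B$ in any order, then the rest in order. By Lemma B.1, it suffices to show that every admissible maximizer of $s$ puts $1$ after all of $A$.

Let $\sigma$ be admissible, with $1$ ahead of a nonempty suffix $A'$ of $A$ and behind the rest of $A$. Let $B^-=\{b\in B:M_{1b}<0\}$. Form $\sigma'$ by moving $B^-$ to the front of $B$ and placing $1$ directly after $A\cup B^-$. Then $\sigma'$ is admissible, and

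$$s(\sigma')-s(\sigma)\ge2(X-Y),$$

where

$$X=\sum_{b\in B}\max\{-M_{1b},0\},\qquad Y=\max_{A'}\Big|\sum_{a\in A'}M_{1a}\Big|+\max|s_B|.$$

Here $A'$ ranges over the suffixes of $A$, and $s_B$ is the score of the round robin inside $B$. Neither $X$ nor $Y$ depends on $\sigma$.

Doob's $L^2$ inequality and Lemma A.1 give

$$\mathbb EY\le\big(\beta mk^2+2k\sqrt m\big)+\big(C_0k^{3/2}\sqrt m+\beta mk^2\big)\le(C_0+4)\,k\sqrt{t/g}.$$

So $Y<k\sqrt t/4$ with probability $1-o(1)$ as $g\to\infty$.

The $k\ge g$ terms of $X$ are independent and have variance at most $t$. By the central limit argument of Appendix A, each has mean $(1/\sqrt{2\pi}+o(1))\sqrt t$. Chebyshev's inequality gives $X>k\sqrt t/4$ with probability $1-o(1)$.

For large $g$, we have $X>Y$ with probability at least $1-\delta/2$. In that case no such $\sigma$ is optimal. ∎

## D Proof of Proposition 3.1

Keep only the round robin, and let $J=\lceil\log_2n\rceil$. We first turn it into $J$ independent $m$-fold round robins with spread parameter $\beta/J$.

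Let $P_+$ and $P_-$ be the laws of $J$ independent comparisons of a pair, with parameter $\beta/J$, under its two possible true orders. Their likelihood ratio lies in $[q,1/q]$, where $q=e^{-\beta}$. Hence

$$Q_\pm=\frac{P_\pm-qP_\mp}{1-q}$$

are probability distributions. Replace each observed outcome $\pm$ by an independent draw from $Q_\pm$. Since $(Q_\pm+qQ_\mp)/(1+q)=P_\pm$, the result has the required law.

Let $\theta=\tanh(\beta/(2J))$. As $\beta\le1$, we have $\theta\ge\beta/(4J)$. We maintain estimates $x_i$ with $|x_i-\pi_0(i)|\le D$, starting from $x_i=0$ and $D=n$. Each stage uses the margins $M'$ of a fresh round robin and sets

$$x_i'=1+|\{j:x_j<x_i-2D\}|+\sum_{j\ne i:\,|x_j-x_i|\le2D}\Big(\frac12+\frac{M'_{ji}}{2m\theta}\Big).$$

Condition on the earlier stages, and assume that they succeeded. Then $\mathbb Ex_i'=\pi_0(i)$, and the sum has at most $8D$ terms. By Hoeffding's inequality,

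$$\Pr\big[|x_i'-\pi_0(i)|>D/2\big]\le2e^{-Dm\theta^2/16}\le2e^{-D/(256KJ^2)}.$$

We halve $D$ in this way while $D\ge D^*:=256KJ^2\log(2nJ/\epsilon)$. This takes at most $J$ stages and fails with total probability at most $\epsilon$. Sorting by the final estimates gives displacement at most $2D^*$. ∎

## E Proof of Theorem 4.1

Put $\kappa=9K$ and $L=\log(3n^3/\epsilon)$. Fix a set $U$ of alternatives, and relabel it $1,\dots,|U|$ in the true order. A ranking of $U$ is *optimal* if it maximizes the score restricted to pairs in $U$. Write a ranking as a list $x_1,x_2,\dots$, so that its displacement is $\max_i|x_i-i|$. Its *width* is

$$\max_t|\{i\le t:x_i>t\}|=\max_t|\{i>t:x_i\le t\}|.$$

If an optimal ranking can be rearranged so as to correct exactly the pairs in $F$ and change no others, then $M(F)\le0$. Both lemmas below combine this fact with Lemma 4.1.

**Lemma E.1.** *Fix an integer $D\ge1$ and let $\lambda=\log(2D+1)$. Except with probability $n^2e^{-L}$, every optimal ranking of displacement at most $D$ has width at most $32\kappa\lambda^2+\sqrt{8\kappa L}$.*

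*Proof.* An interval of $w$ positions can be filled in at most $e^{w\lambda}$ ways with displacement at most $D$. Sorting the interval corrects exactly its inversions. Apply Lemma 4.1 and a union bound over intervals and fillings. Except with probability $n^2e^{-L}$, every such optimal ranking has the following property:

$$\text{any interval of at most }w\text{ positions contains at most }\kappa(w\lambda+L)\text{ inversions.}\tag{2}$$

Fix $t$. Call an entry *large* if it exceeds $t$, and *small* otherwise. Let $T$ be the number of large entries in positions up to $t$, and suppose that $T$ exceeds the stated bound.

For $w=4T,8T,\dots$, let $a_w$ count the large entries in positions $(t-w,t-w/2]$. Each is followed by at least $w/2-T\ge w/4$ small entries in $(t-w/2,t]$. So (2) gives

$$a_w\le4\kappa\lambda+4\kappa L/w.$$

Moreover, $a_w=0$ unless $w/2<D$, which leaves at most $\log_2D\le2\lambda$ values of $w$. Therefore

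$$\sum_wa_w\le8\kappa\lambda^2+2\kappa L/T<T/2.$$

Thus at least $T/2$ large entries lie in $(t-2T,t]$. Symmetrically, at least $T/2$ small entries lie in $(t,t+2T]$. Applying (2) to the union of these intervals gives

$$T^2/4\le\kappa(4T\lambda+L)<T^2/8+T^2/8,$$

a contradiction. ∎

**Lemma E.2.** *There are integers $D=O(K^2L^4)$ and $T=O(K\log^2(KL)+\sqrt{KL})$, depending only on $K$, $n$ and $\epsilon$, such that, except with probability $\epsilon/n$, every optimal ranking of $U$ has displacement at most $D$ and width at most $T$.*

*Proof.* Lemma E.1, with the trivial displacement bound $n$, gives width at most $T_0=\lceil35\kappa L^2\rceil$. Call a set a *near-prefix* if it arises from some $\{1,\dots,t\}$, $t\ge0$, by exchanging at most $T_0$ elements. Every prefix of an optimal ranking is then a near-prefix. The number of pairs consisting of an element and a near-prefix is at most $(n+1)^{2T_0+2}\le e^{4T_0L}$.

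Set $w=\lceil36\kappa T_0L\rceil$, $J=\lceil\log_2n\rceil$ and $D=(J+1)w$. Suppose that an optimal ranking puts $u$ at a position $t\ge u+D$. For $1\le j\le J+1$, let $k_j$ count the entries at most $u$ in the interval $I_j=(t-jw,t]$. These intervals lie beyond position $u$, so $1\le k_j\le\min\{T_0,n\}$. Since $2^J\ge n$, some $j\le J$ satisfies $k:=k_{j+1}\le2k_j$.

Move these $k$ entries to the front of $I_{j+1}$, keeping their relative order. This corrects exactly the pairs

$$F=\{(x,y):x\text{ is a moved entry},\ y>u,\ y\in P_x\setminus P_0\},$$

where $P_0$ is the prefix before $I_{j+1}$ and $P_x$ is the prefix before $x$. Hence $M(F)\le0$. The interval $I_{j+1}\setminus I_j$ contains at least $w-T_0\ge w/2$ entries greater than $u$. So $|F|\ge k_jw/2\ge kw/4$.

On the other hand, $F$ is determined by the $k+1\le2k$ pairs $(u,P_0)$ and $(x,P_x)$. For each $k$, it therefore belongs to a fixed family of at most $e^{8kT_0L}$ sets. By Lemma 4.1, the probability that some such set has $|F|\ge kw/4$ and $M(F)\le0$ is at most

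$$\sum_{k\ge1}e^{8kT_0L-kw/(4\kappa)}\le\sum_{k\ge1}e^{-kT_0L}\le2e^{-L}.$$

Displacement in the other direction is symmetric. This proves the bound $D=O(K^2L^4)$. A second application of Lemma E.1, with this $D$, gives $T$. The total failure probability is at most $(2n^2+4)e^{-L}\le\epsilon/n$. ∎

Return to the input labels, and apply Lemma E.2 to $U_j=\{1,\dots,j\}$ for every $j\le n$. All its conclusions hold together with probability at least $1-\epsilon$.

**Part 1.** This is the case $j=n$.

**Part 2.** We compute optimal rankings $\sigma_j$ of $U_j$ in turn. Given $\sigma_{j-1}$, let $\mathcal F_j$ consist of the sets $P\subseteq U_j$ with the following property. For some $t$, the set $P\setminus\{j\}$ differs from the length-$t$ prefix of $\sigma_{j-1}$ in at most $4T$ elements, all placed by $\sigma_{j-1}$ within $2D+1$ of position $t$. Then

$$|\mathcal F_j|\le2n(4D+4)^{4T}.$$

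Every prefix $P$ of an optimal ranking of $U_j$ belongs to $\mathcal F_j$. To see this, let $Q$ be the true prefix of $U_j$ of the same size, and let $t=|Q\setminus\{j\}|$. The sets $P\setminus\{j\}$ and $Q\setminus\{j\}$ differ in at most $2T$ elements. Their true ranks in $U_{j-1}$ are within $D+1$ of $t$, so their positions in $\sigma_{j-1}$ are within $2D+1$ of $t$. In turn, $Q\setminus\{j\}$ differs from the length-$t$ prefix of $\sigma_{j-1}$ in at most $2T$ elements, placed within $D$ of $t$.

Form a directed acyclic graph on $\mathcal F_j$, with an arc from $P$ to $P\cup\{x\}$, for $x\notin P$, of length $\sum_{y\in P}M_{yx}$. A path from $\emptyset$ to $U_j$ is a ranking, and its length is the score of that ranking. A longest path therefore gives $\sigma_j$.

After the margins have been computed in time $O(rn^2)$, the whole procedure takes time

$$n^{O(1)}(4D+4)^{4T}=n^{O(1)}\exp\Big(O\big(K\log^3(KL)+\sqrt{KL}\,\log(KL)\big)\Big).$$

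We have $\sqrt{KL}\,\log(KL)\le L+K\log^2(KL)$. If $L\le K^2$, then $K\log^3(KL)=O(K\log^3K)$. Otherwise, $K\log^3(KL)=O(\sqrt L\log^3L)=O(L)$. The exponent is thus $O(K\log^3K+L)$, which gives the stated running time. ∎
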